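# Sherrington–Kirkpatrick model for log-concave spins: the replica-symmetric formula beyond high temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** By comparing the Sherrington–Kirkpatrick model with a linear model, Carmona obtained the replica-symmetric formula for independent, bounded, symmetric spins at high temperature. We show that convexity of the spin space can take the place of both independence and high temperature, although the Hamiltonian is not concave. We prove the following.

- For the spherical model restricted to any convex cone with nonempty interior, in zero field or in a field from the dual cone, the formula holds at every temperature. The error is $O(n^{-1/5})$, uniformly in the cone. The Sudakov–Fernique bound on the zero-field ground state is asymptotically attained on every convex cone.
- For Carmona's compensated model with a log-concave spin law on $\mathbb R^n$, we give a necessary and sufficient condition for the formula. It assumes that the linear model has bounded overlap and is uniformly log-concave. For nonnegative log-concave spins with bounded mean square, the formula holds at every temperature.
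- For the compensated model with i.i.d. symmetric log-concave spins in $[-1,1]$, the formula holds at every temperature in a strong field. For uniform spins in a weak nonzero field it holds at high temperature, fails at some intermediate temperature, and holds again at all low enough temperatures.

## 1. Introduction

Let $W$ be an $n\times n$ GOE matrix, that is, a symmetric matrix with density proportional to $e^{-n\|W\|_F^2/4}$. The Sherrington–Kirkpatrick Hamiltonian is $H(\sigma)=\frac12\,\sigma\cdot W\sigma$. Its covariance is $\frac n2R(\sigma,\sigma')^2$, where $R(\sigma,\sigma')=\sigma\cdot\sigma'/n$ is the overlap.

The spins are described by a finite measure $P$ on $\mathbb R^n$, in which we include the external field. As in Carmona's paper [9], whose parameter is $t=\beta^2/2$, each Boltzmann factor is divided by its expectation. The free energies of this *compensated model* and of the associated *linear model* are

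$$\alpha_n=\frac1n\mathbb E\log\int e^{\beta H(\sigma)-\frac{\beta^2}{4n}|\sigma|^4}dP,\qquad \alpha^{\rm lin}(x)=\frac1n\mathbb E\log\int e^{\sqrt x\,g\cdot\sigma-\frac x2|\sigma|^2}dP .$$

Here $\beta>0$. Throughout, $g$ and $z$ denote standard Gaussian vectors. Guerra's interpolation gives, for all $q\ge0$,

$$\alpha_n\le \mathrm{RS}(q):=\alpha^{\rm lin}(\beta^2q)+\frac{\beta^2}4q^2. \tag{1}$$

Let $q^{\rm lin}(x)$ be the mean overlap of the linear model. Then $\mathrm{RS}'(q)=\frac{\beta^2}2(q-q^{\rm lin}(\beta^2q))$, so every minimizer of $\mathrm{RS}$ solves

$$q=q^{\rm lin}(\beta^2q). \tag{2}$$

We say that the *replica-symmetric formula* holds if $\min\mathrm{RS}-\alpha_n\to0$. Using the method of Guerra and Toninelli [15], Carmona proved it for i.i.d. symmetric spins in $[-1,1]$ and small $\beta$. We ask how far it extends when $\beta$ is large and the spins are dependent.

Our first result concerns spins on a sphere. There the compensation is a constant, and we drop it.

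**Theorem 1.** *Let $K\subset\mathbb R^n$ be a closed convex cone with nonempty interior, and let $\omega$ be the uniform probability measure on $\{\sigma\in K:|\sigma|^2=n\}$. Let $\mathbf h\in\mathbb R^n$ satisfy $|\mathbf h|\le B\sqrt n$ and $\mathbf h\cdot\sigma\ge0$ on $K$. For every $\beta>0$,*

$$\frac1n\mathbb E\log\int e^{\beta H(\sigma)+\mathbf h\cdot\sigma}d\omega=\min_{0\le q\le1}\Big\{\frac1n\mathbb E\log\int e^{(\beta\sqrt q\,g+\mathbf h)\cdot\sigma}d\omega+\frac{\beta^2}4(1-q)^2\Big\}+O(n^{-1/5}),$$

*where the implied constant depends only on $\beta$ and $B$.*

At zero temperature the cone enters through a single number, its statistical dimension $\delta(K)=\mathbb E|\mathrm{proj}_K\,g|^2$.

**Theorem 2.** *There is a universal constant $C$ such that, for every closed convex cone $K\neq\{0\}$ in $\mathbb R^n$,*

$$0\le 2\sqrt{\delta(K)/n}-\mathbb E\max_{\sigma\in K,\,|\sigma|=1}\sigma\cdot W\sigma\le Cn^{-1/8}.$$

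For example, the expected maximum tends to $\sqrt2$ for all self-dual cones, including the cones of positive semidefinite matrices.

Behind Theorem 1 is a general criterion. Call a measure *$\kappa$-log-concave*, where $\kappa\ge0$, if it has a density $e^{-U}$ with $U-\frac\kappa2|\sigma|^2$ convex. The value $+\infty$ is allowed, and "log-concave" means $\kappa=0$.

Let $q$ solve (2), and draw $\sigma$ from the Gibbs measure of the linear model at $x=\beta^2q$. With $(\mathsf b_s)$ an independent Brownian motion in $\mathbb R^n$, put

$$\Gamma(s)=\frac1n\mathbb E\Big|\mathbb E[\sigma\mid g,\ s\sigma+\mathsf b_s]\Big|^2,\qquad \Delta=\sup_{\tau\ge0}\ \frac12\int_0^\tau\Big(\Gamma(s)-q-\frac s{\beta^2}\Big)ds. \tag{3}$$

Put also $\chi=\frac1n\mathbb E|\sigma|^2-q$. These quantities involve only the linear model.

**Theorem 3.** *Let $P$ be a $\kappa$-log-concave probability measure on $\mathbb R^n$. Let $q$ be a solution of (2) with $q\le B$ and $\kappa+\beta^2q\ge1/B$. Then*

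$$C^{-1}\Delta^2\le\mathrm{RS}(q)-\alpha_n\le C\big(\Delta^{1/3}+n^{-1/5}\big),$$

*where $C$ depends only on $\beta$ and $B$. Moreover, $\Delta=0$ whenever $\beta^2\chi\le\kappa+\beta^2q$.*

Thus, for fixed $\beta$ and $B$, the bound (1) is asymptotically sharp at $q$ if and only if $\Delta\to0$. We give two more applications.

**Theorem 4.** *Fix $\beta,B>0$. As $n\to\infty$, $\min\mathrm{RS}-\alpha_n\to0$ uniformly over all log-concave probability measures $P$ on $[0,\infty)^n$ with $\int|\sigma|^2dP\le Bn$.*

**Theorem 5.** *Let $p$ be a probability measure on $[-1,1]$ with density $e^{-U}$, where $U$ is even and convex. Consider the compensated model with $P=(e^{h\sigma}p)^{\otimes n}$ and $h>0$. Put $\lambda=U'(0+)$ and $c_*=\frac2{\pi\sqrt3}-\frac13>0$.*

1. *There is $h_0$ such that, for $h\ge h_0$, the replica-symmetric formula holds for every $\beta$.*
2. *If $h^2>c_*\lambda^2$, it holds for all large $\beta$. If $h^2<c_*\lambda^2$, it fails for all large $\beta$.*
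3. *It holds for $\beta\le1$. For each $\beta$ with $\beta\int\sigma^2dp>1$, it fails for all small $h$.*

Uniform spins, the example proposed in [9], have $\lambda=0$. In a weak field the formula therefore holds, fails, and holds again as the temperature decreases.

For independent spins the free energy is given by a Parisi formula: see Talagrand [25], Panchenko [22] and, for the compensated model, Chen [10]. In that setting, conditions of the type $\Delta=0$ are known optimality conditions [16, 22]. For Ising spins, Lopatto [19] proved that replica symmetry holds up to the de Almeida–Thouless line, and Kusuoka and Nakajima [18] gave a quantitative version. The recent proofs of free energy formulas in [5, 8] avoid the cavity method, but they use a product structure or a transitive symmetry. A general convex cone has neither.

Replica symmetry is also known to follow from concavity of the Hamiltonian [2], whereas our $H$ is an indefinite quadratic form. The case $K=\mathbb R^n$ of Theorem 1 is the model of Kosterlitz, Thouless and Jones [17]. The value $\sqrt2$ for the orthant is due to Montanari and Richard [21], and the optimization problem on general cones was studied in [11]. To our knowledge, Theorems 1–4 are new for general cones and dependent spins, and so are the strong-field and low-temperature statements of Theorem 5.

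The key step is a coupling. We take an exact sample $\sigma$ of the linear model and couple it with $W$, so that $\sigma$ has the replica-symmetric energy and $W$ carries little information about it. There are two parts.

First, we manufacture the random field of the linear model from about $\sqrt n$ products of $W$ with vectors. This adapts Bolthausen's conditioning [4] and the incremental algorithms of Montanari [20] and Sellke [23].

Second, we plant the thermal fluctuation of $\sigma$ in the unexplored part of $W$, and show that this hardly changes the law of $W$. This estimate adapts an argument of El Alaoui and Krzakala [12]. It replaces the conditional second moment of [4, 7].

## 2. The linear model

We use the following classical properties of an $a$-log-concave probability measure $\mu$ with $a>0$; see [1, 6, 24].

- It satisfies $\mathrm{Var}_\mu F\le a^{-1}\int|\nabla F|^2d\mu$. In particular its covariance is at most $I/a$.
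- A $1$-Lipschitz function exceeds its mean by $r$ with probability at most $e^{-ar^2/2}$.
- It satisfies Talagrand's inequality $\mathcal W_2(\nu,\mu)^2\le\frac2a\mathrm{KL}(\nu\|\mu)$, where $\mathcal W_2$ is the Wasserstein distance and $\mathrm{KL}$ is the relative entropy.
- Its convolution with an $a'$-log-concave law is $(1/a+1/a')^{-1}$-log-concave.

Fix such a measure $\mu$ and a number $x\ge0$. Let $y=\sqrt x\,g$, and let $\mu_y$ be the probability measure proportional to $e^{y\cdot\sigma}\mu$. Write $m=m(y)$ for its mean and $V=Dm(y)$ for its covariance. Given $y$, draw $\sigma$ from $\mu_y$ and put $\xi=\sigma-m$. Set

$$q=\tfrac1n\mathbb E|m|^2,\qquad\chi=\tfrac1n\mathbb E\,\mathrm{tr}\,V\le\tfrac1a,\qquad\rho=\tfrac1n\mathbb E|\sigma|^2=q+\chi .$$

Gaussian integration by parts gives

$$\mathbb E\,g\cdot m=n\sqrt x\,\chi. \tag{4}$$

Our standing assumption is

$$x=\beta^2q,\qquad q\le B,\qquad a\ge1/B. \tag{5}$$

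Unless stated otherwise, $C$ depends only on $\beta$ and $B$ and may change from line to line. In Theorem 3, $\mu$ is proportional to $e^{-x|\sigma|^2/2}P$ and $a=\kappa+x$.

Define $\Gamma$ and $\Delta$ by (3), and put $Y_s=s\sigma+\mathsf b_s$. Given $y$ and $(Y_u)_{u\le s}$, the law of $\sigma$ is proportional to $e^{Y_s\cdot\sigma-s|\sigma|^2/2}\mu_y$, so it is $(a+s)$-log-concave. This is Eldan's stochastic localization [13]. Let $m_s$, $V_s$ and $T_s$ be the mean, covariance and centered third moment tensor of this law.

With $\tilde{\mathsf b}$ the innovation Brownian motion, Itô's formula gives $dm_s=V_s\,d\tilde{\mathsf b}_s$ and $dV_s=T_s\,d\tilde{\mathsf b}_s-V_s^2ds$. Hence

$$\Gamma(0)=q,\qquad\Gamma'(s)=\tfrac1n\mathbb E\,\mathrm{tr}\,V_s^2,\qquad\Gamma''(s)=\tfrac1n\mathbb E\big(\|T_s\|_F^2-2\,\mathrm{tr}\,V_s^3\big). \tag{6}$$

The de Almeida–Thouless condition reads $\beta^2\Gamma'(0)\le1$. By Girsanov's theorem,

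$$\begin{aligned}\mathbb E\,\mathrm{KL}\big(\mathrm{law}(s\sigma+\mathsf b_s\mid y)\,\|\,N(0,sI)\big)&=\frac n2\int_0^s\Gamma,\\ \mathbb E\,\mathrm{KL}\big(\mathrm{law}(s\xi+\mathsf b_s\mid y)\,\|\,N(0,sI)\big)&=\frac n2\int_0^s(\Gamma-q).\end{aligned} \tag{7}$$

**Proposition 6.** *Assume (5).*

1. *We have $\Gamma(s)-q\le\chi s/(a+s)$, so the integrand in (3) is nonpositive for $s\ge\beta^2\chi-a$. In particular, $\Delta=0$ if $\beta^2\chi\le a$. In all cases $\Delta\le C$, and the supremum is attained at some $\tau\le C$.*
2. *We have $\Gamma'(0)-\beta^{-2}\le a^{-2}(12\Delta)^{1/3}$.*
3. *The laws of $(y,\sigma)$ and $(y,\xi)$ satisfy Poincaré inequalities with constant $C$. The law of $\sigma$ satisfies one with constant $1/a+x/a^2$. In particular, $\mathrm{Var}|\sigma|^2\le Cn$ and $\mathrm{Var}|\xi|^2\le Cn$.*

*Proof.* 1) We have $V_s\le I/(a+s)$ and $\frac1n\mathbb E\,\mathrm{tr}\,V_s=\rho-\Gamma(s)$. By (6), $(a+s)\Gamma'\le\rho-\Gamma$. The derivative of $(a+s)(\Gamma(s)-q)$ is therefore at most $\chi$. The other claims follow.

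2) Suppose $e=\Gamma'(0)-\beta^{-2}>0$. Since $\Gamma''\ge-2a^{-3}$, the integrand in (3) is at least $es-s^2a^{-3}$. Taking $\tau=ea^3$ gives $\Delta\ge e^3a^6/12$.

3) Let $\bar F(y)=\int F(y,\sigma)d\mu_y$. Then

$$\mathrm{Var}\,F\le\mathbb E\,\mathrm{Var}_{\mu_y}F+x\,\mathbb E|\nabla\bar F|^2,\qquad\nabla\bar F=\int\nabla_yF\,d\mu_y+\mathrm{Cov}_{\mu_y}(F,\sigma).$$

Moreover,

$$|\mathrm{Cov}_{\mu_y}(F,\sigma)|^2\le a^{-1}\mathrm{Var}_{\mu_y}F\le a^{-2}\int|\nabla_\sigma F|^2d\mu_y .$$

This proves the claims for $(y,\sigma)$ and for $\sigma$. The claim for $(y,\xi)$ follows because $m$ is $a^{-1}$-Lipschitz. ∎

## 3. The Sherrington–Kirkpatrick model

We begin with the upper bound on $\alpha_n$. We need Guerra's bound [14] with one step of symmetry breaking. It does not use independence, as the following proof recalls.

**Proposition 7.** *Let $P$ be a nonzero finite measure on $\mathbb R^n$. For $x,\tau\ge0$ and $0<\zeta\le1$,*

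$$\alpha_n\le\frac1{n\zeta}\mathbb E_g\log\mathbb E_z\Big(\int e^{(\sqrt xg+\sqrt\tau z)\cdot\sigma-\frac{x+\tau}2|\sigma|^2}dP\Big)^\zeta+\frac{\zeta x^2+(1-\zeta)(x+\tau)^2}{4\beta^2}.$$

*The case $\tau=0$ is (1).*

*Proof.* By monotone convergence we may assume that $P$ has compact support. Let $\varphi(u)=\frac1{n\zeta}\mathbb E\log\mathbb E_zZ_u^\zeta$, where

$$Z_u=\int\exp\Big(\sqrt u\,\beta H(\sigma)+\sqrt{1-u}\,(\sqrt xg+\sqrt\tau z)\cdot\sigma-\frac{u\beta^2}{4n}|\sigma|^4-\frac{(1-u)(x+\tau)}2|\sigma|^2\Big)dP.$$

In the Gaussian integration by parts, the compensation cancels the diagonal terms. What remains is

$$\varphi'(u)=\zeta\,\mathbb E\Big\langle\frac x2R-\frac{\beta^2}4R^2\Big\rangle_0+(1-\zeta)\,\mathbb E\Big\langle\frac{x+\tau}2R-\frac{\beta^2}4R^2\Big\rangle_1.$$

In both brackets $z$ is reweighted by $Z_u^\zeta/\mathbb E_zZ_u^\zeta$. The two replicas use independent copies of $z$ in the first bracket and the same copy in the second. Bounding each quadratic by its maximum and integrating in $u$ gives the result. ∎

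*Proof of the first inequality in Theorem 3.* By (1) we may assume $\Delta>0$. Let $0<\tau\le C$ attain the supremum in (3). Given $y$, let $Q$ be the law of $Y_\tau$. Its density with respect to $N(0,\tau I)$ is $e^{G}$, where

$$G(w)=\log\int e^{w\cdot\sigma-\tau|\sigma|^2/2}d\mu_y .$$

The function $G$ is convex and $\nabla G(Y_\tau)=m_\tau$. The law $Q$ is $v^{-1}$-log-concave with $v=\tau+\tau^2/a$. By convexity and Talagrand's inequality, every law $Q'$ of finite relative entropy satisfies

$$\int G\,dQ'\ge\int G\,dQ-\Big(2v\,\mathrm{KL}(Q'\|Q)\int|\nabla G|^2dQ\Big)^{1/2}.$$

The Gibbs variational principle then gives, for $\epsilon>0$,

$$\log\int e^{-\epsilon G}dQ\le-\epsilon\int G\,dQ+\frac{v\epsilon^2}2\int|\nabla G|^2dQ.$$

Apply Proposition 7 with $\zeta=1-\epsilon\ge\frac12$. Its first term equals $\alpha^{\rm lin}(x)+\frac1{n\zeta}\mathbb E\log\int e^{-\epsilon G}dQ$. Using (7) and $0\le\Gamma\le\rho$, we get

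$$\alpha_n\le\mathrm{RS}(q)-\frac\epsilon2\int_0^\tau\Gamma+v\rho\,\epsilon^2+\frac\epsilon2\int_0^\tau\Big(q+\frac s{\beta^2}\Big)ds=\mathrm{RS}(q)-\epsilon\Delta+v\rho\,\epsilon^2.$$

Take $\epsilon=\Delta/C$ with $C$ large enough. ∎

The lower bound on $\alpha_n$ comes from the following coupling. Its proof uses two Gaussian statements, Propositions 9 and 10, which are proved in Section 6. Put $\varepsilon_n=\Delta^{1/3}+n^{-1/5}$.

**Proposition 8.** *Assume (5). On one probability space one can construct a GOE matrix $W$, a pair $(y,\sigma)$ with the law of Section 2, and a $\sigma$-field $\mathcal G$ for which $W$ and $y$ are measurable, such that the conditional law $\pi$ of $\sigma$ given $\mathcal G$ satisfies*

$$\frac1n\mathbb EH(\sigma)\ge\beta q\chi+\frac\beta2\chi^2-C\varepsilon_n,\qquad\frac1n\mathbb E\,\mathrm{KL}(\pi\|\mu_y)\le\frac{\beta^2}4\chi^2+\frac Cn.$$

*Proof.* Let $\epsilon=\max(n^{-1/4},\beta^2\Gamma'(0)-1)$. By Proposition 6, $\epsilon\le C\varepsilon_n$. If $\epsilon>1/4$, it suffices to take $W$ independent of $(y,\sigma)$, to let $\mathcal G$ be generated by $(W,y)$, and to enlarge $C$. So assume $\epsilon\le1/4$.

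The map $f(g)=m(\sqrt x\,g)$ is $\sqrt x/a$-Lipschitz, and

$$\mathbb E\|Df\|_F^2=nx\,\Gamma'(0)\le(1+\epsilon)nq .$$

Apply Proposition 9 to $f$ and to an auxiliary GOE matrix $W^0$. It provides a vector $g$, a $\sigma$-field $\mathcal F$ and a projection $\Pi$ of corank $k=\lceil\sqrt n\,\rceil$. Put $y=\sqrt x\,g$. Given $\mathcal F$ and $W^0$, draw $\sigma$ from $\mu_y$, and define

$$W^*=W^0+\frac\beta n(\Pi\xi)(\Pi\xi)^{\mathsf T}.$$

*Fact 1. We have $\frac1{2n}\mathbb E\,\sigma\cdot W^*\sigma\ge\beta q\chi+\frac\beta2\chi^2-C\varepsilon_n$.*

By Proposition 9, (4) and $\sqrt{qx}=\beta q$,

$$\frac1{2n}\mathbb E\,m\cdot W^0m\ge\beta q\chi-C\varepsilon_n .$$

Next, $\mathbb E\,\sigma\cdot W^0\sigma=\mathbb E\,m\cdot W^0m+\mathbb E\,\mathrm{tr}(W^0V)$. The matrix $\Pi W^0\Pi$ is centered given $\mathcal F$. The matrix $W^0-\Pi W^0\Pi$ has rank at most $2k$ and operator norm at most $2\|W^0\|$. Hence $|\mathbb E\,\mathrm{tr}(W^0V)|\le Ck$.

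Finally, $\mathbb E\,\sigma\cdot\Pi\xi=\mathbb E\,\mathrm{tr}(\Pi V)$ is within $k/a$ of $n\chi$. By Jensen's inequality, $\mathbb E(\sigma\cdot\Pi\xi)^2\ge n^2\chi^2-Cnk$. This proves Fact 1.

*Fact 2. The law of $W^*$ has relative entropy at most $n\Delta+Cn^{3/5}$ with respect to the GOE law.*

Let $W'$ be a fresh GOE matrix. Given $\mathcal F$, the laws of $W^*$ and $W^0$ are the images of the laws of $W'+\frac\beta n\xi\xi^{\mathsf T}$ and $W'$ under the same map

$$A\mapsto(W^0-\Pi W^0\Pi)+\Pi A\Pi .$$

Relative entropy decreases under maps and under averaging. So Fact 2 follows from Proposition 10.

By Talagrand's inequality we can build, from $W^*$ and independent randomness, a GOE matrix $W$ such that

$$\mathbb E\|W-W^*\|_F^2\le4\Delta+Cn^{-2/5}.$$

Since $\mathbb E|\sigma|^4\le Cn^2$ and $\Delta\le C$, it follows that $\mathbb E|\sigma\cdot(W-W^*)\sigma|\le Cn\varepsilon_n$. With Fact 1, this proves the energy bound.

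Let $\mathcal G$ be generated by $\mathcal F$, $W^*$ and the independent randomness. Then $\mathbb E\,\mathrm{KL}(\pi\|\mu_y)$ is the mutual information of $\sigma$ and $W^*$ given $\mathcal F$. It is at most

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(W^*\mid\mathcal F,\sigma)\,\|\,\mathrm{law}(W^0\mid\mathcal F)\big)=\frac{\beta^2}{4n}\mathbb E|\Pi\xi|^4\le\frac{\beta^2}{4n}(n^2\chi^2+Cn).\qquad∎$$

*End of the proof of Theorem 3.* By (4),

$$\frac1n\mathbb E\,\mathrm{KL}(\pi\|P)=\frac1n\mathbb E\,\mathrm{KL}(\pi\|\mu_y)+x\chi-\frac x2\rho-\alpha^{\rm lin}(x).$$

The Gibbs variational principle with trial measure $\pi$ gives

$$\alpha_n\ge\alpha^{\rm lin}(x)-x\chi+\frac x2\rho+\frac\beta n\mathbb EH(\sigma)-\frac{\beta^2}{4n^2}\mathbb E|\sigma|^4-\frac1n\mathbb E\,\mathrm{KL}(\pi\|\mu_y). \tag{8}$$

Insert Proposition 8, the bound $\mathbb E|\sigma|^4\le n^2\rho^2+Cn$, and $x=\beta^2q$. Since $\rho=q+\chi$,

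$$\alpha_n\ge\alpha^{\rm lin}(x)+\frac{\beta^2}4(\chi^2+2q\rho-\rho^2)-C\varepsilon_n=\mathrm{RS}(q)-C\varepsilon_n.$$

The last assertion of the theorem is contained in Proposition 6. ∎

## 4. Convex cones and nonnegative spins

*Proof of Theorem 1.* Let $F$ be the left-hand side, and put

$$F^{\rm lin}(x)=\frac1n\mathbb E\log\int e^{(\sqrt xg+\mathbf h)\cdot\sigma}d\omega .$$

The upper bound on $F$ is (1) for $P=e^{\mathbf h\cdot\sigma}\omega$.

For the lower bound we may assume $K\ne\mathbb R^n$. Indeed, if $K=\mathbb R^n$ then $\mathbf h=0$. Replacing $K$ by a half-space leaves $F$ unchanged, because $H$ is even. It changes $F^{\rm lin}(x)$ by $O(n^{-1/2})$ for $x\le\beta^2$, because the logarithms of the linear partition functions of the two hemispheres have the same mean, and variance at most $nx$.

For $a>0$ and $x\ge0$, consider the linear model with $\mu$ proportional to $\mathbf 1_K\,e^{\mathbf h\cdot\sigma-a|\sigma|^2/2}d\sigma$. Since $K$ is convex, $\mu$ is $a$-log-concave. Since $K$ is a cone, $r^n\int_Ke^{rw\cdot\sigma-ar^2|\sigma|^2/2}d\sigma$ does not depend on $r>0$. Differentiate at $r=1$, take $w=y+\mathbf h$ and use (4). This gives

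$$a\rho=1+x\chi+\tfrac1n\mathbb E\,\mathbf h\cdot\sigma,\qquad\text{where }\ 0\le\tfrac1n\mathbb E\,\mathbf h\cdot\sigma\le B\sqrt\rho. \tag{9}$$

*Fact 1. One can choose $x\in(0,\beta^2]$ and $a\in[1,1+\beta^2+B]$ so that $\rho=1$ and $x=\beta^2q$.*

The quantities $\rho$ and $q$ are continuous in $(x,a)$, and $\rho$ is strictly decreasing in $a$. By (9), $\rho\ge1$ at $a=1$, and $\rho\le1$ at $a=1+x+B$. So the equation $\rho=1$ defines a continuous function $a(x)$.

Along this curve, $\beta^2q-x\le0$ at $x=\beta^2$. At $x=0$ this difference is positive: $K$ lies in a half-space, so $\mu$ has nonzero mean. The intermediate value theorem proves Fact 1.

*Fact 2. For this choice, $\Delta=0$.*

By (4) and the Cauchy–Schwarz inequality, $\sqrt x\,\chi\le\sqrt q$. Since $x=\beta^2q>0$, this says $\beta\chi\le1$. Now (9) and $q+\chi=1$ give

$$a\ge1+\beta^2q\chi\ge\beta^2\chi^2+\beta^2q\chi=\beta^2\chi.$$

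Proposition 6 then gives $\Delta=0$.

It remains to return to the sphere. Take the coupling of Proposition 8, and put $\hat\sigma=\sqrt n\,\sigma/|\sigma|$. Since $\mathbb E(|\sigma|^2-n)^2\le Cn$, replacing $\sigma$ by $\hat\sigma$ changes $\mathbb EH(\sigma)$ and $\mathbb E\,\mathbf h\cdot\sigma$ by at most $C\sqrt n$.

Let $\gamma_K$ be the standard Gaussian measure conditioned on $K$. Under $\gamma_K$, the vector $\hat\sigma$ has law $\omega$ and is independent of $|\sigma|$. Also, $\big||\sigma|-\sqrt n\big|\le2$ with probability at least $1/2$. Restricting to this event,

$$\mathbb E\log\int e^{(y+\mathbf h)\cdot\sigma-\frac{a-1}2|\sigma|^2}d\gamma_K\ge nF^{\rm lin}(x)-\frac{a-1}2n-C\sqrt n.$$

Since $\rho=1$, it follows that

$$\mathbb E\,\mathrm{KL}(\mu_y\|\gamma_K)\le nx\chi+\mathbb E\,\mathbf h\cdot\sigma-nF^{\rm lin}(x)+C\sqrt n.$$

Let $\hat\pi$ be the image of $\pi$ under $\sigma\mapsto\hat\sigma$. Then

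$$\mathbb E\,\mathrm{KL}(\hat\pi\|\omega)\le\mathbb E\,\mathrm{KL}(\pi\|\gamma_K)=\mathbb E\,\mathrm{KL}(\pi\|\mu_y)+\mathbb E\,\mathrm{KL}(\mu_y\|\gamma_K).$$

With $\hat\pi$ as trial measure we obtain

$$F\ge\beta^2q\chi+\frac{\beta^2}2\chi^2-\frac{\beta^2}4\chi^2-x\chi+F^{\rm lin}(x)-Cn^{-1/5}.$$

The right side equals $F^{\rm lin}(\beta^2q)+\frac{\beta^2}4(1-q)^2-Cn^{-1/5}$. ∎

*Proof of Theorem 2.* Let $\Lambda$ be the maximum, $f=\mathrm{proj}_K$ and $q=\delta(K)/n$. For unit vectors $\sigma,\sigma'$,

$$\mathbb E(\sigma\cdot W\sigma-\sigma'\cdot W\sigma')^2=\tfrac4n\big(1-(\sigma\cdot\sigma')^2\big)\le\tfrac4n|\sigma-\sigma'|^2 .$$

The Sudakov–Fernique inequality gives $0\le\mathbb E\Lambda\le\frac2{\sqrt n}\mathbb E|f(g)|\le2\sqrt q$. For the lower bound we may therefore assume $q\ge n^{-1/4}$ and $n\ge256$.

The Jacobian of $f$ is symmetric with $0\le Df\le I$ almost everywhere, and $g\cdot f(g)=|f(g)|^2$. Hence

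$$\mathbb E\|Df\|_F^2\le\mathbb E\,\mathrm{tr}\,Df=\mathbb E\,g\cdot f(g)=nq.$$

Apply Proposition 9 with $L=1$ and $\epsilon=n^{-1/4}$. Since $f(g)\in K$,

$$\mathbb E\big[\Lambda|f(g)|^2\big]\ge2\,\mathbb EH(f(g))\ge2nq^{3/2}-C\big(n^{3/4}\sqrt q+n^{1/2}\big).$$

The Gaussian Poincaré inequality gives $\mathrm{Var}\,\Lambda\le2/n$ and $\mathrm{Var}|f(g)|^2\le4nq$. So the left side is at most $nq\,\mathbb E\Lambda+\sqrt{8q}$. Dividing by $nq$ finishes the proof. ∎

*Proof of Theorem 4.* We have $\mathrm{RS}(0)=0$ and, by Jensen's inequality, $\alpha^{\rm lin}(x)\ge-xB/2$. So $\mathrm{RS}$ has a minimizer $q\le2B$. It solves (2), and it is positive because $P$ has nonzero mean. Here $a=x=\beta^2q$.

Under $\mu_y$ each coordinate is a nonnegative log-concave random variable. The variance of such a variable is at most the square of its mean [3]. Summing over coordinates gives $\chi\le q$, so $\Delta=0$.

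Fix $\eta>0$. If $q\ge\eta$, Theorem 3 bounds $\mathrm{RS}(q)-\alpha_n$ by $C(\beta,B,\eta)\,n^{-1/5}$.

If $q<\eta$, use (8) with $W$ independent of $(y,\sigma)$ and $\pi=\mu_y$. Proposition 6 and $\rho\le2q$ give

$$\mathbb E|\sigma|^4\le n^2\rho^2+8n\rho/x\le4n^2q^2+16n/\beta^2 .$$

Hence $\mathrm{RS}(q)-\alpha_n\le3\beta^2\eta^2+4/n$. Let $n\to\infty$ and then $\eta\to0$. ∎

## 5. Independent spins

*Proof of Theorem 5.* Normalizing $P$ shifts $\alpha_n$ and $\alpha^{\rm lin}$ by the same constant. The quantities $q^{\rm lin}$, $\Gamma$ and $\Delta$ do not depend on $n$, so we compute them with $n=1$ and $a=x$.

Since $h>0$, the function $q^{\rm lin}$ is continuous and positive on $[0,\infty)$. So all solutions of (2) are positive. By Theorem 3 and (1), the formula holds if $\Delta=0$ at some solution, and fails if $\Delta>0$ at every solution. By Proposition 6, $\beta^2\Gamma'(0)>1$ implies $\Delta>0$.

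*Fact 1. If $xq\ge4/5$ and $\beta^2\Gamma'(0)\le1$, then $\Delta=0$.*

By Proposition 6, it suffices to show that $\Gamma''(s)\le0$ for $0\le s\le\beta^2\chi-x$. On this interval the same proposition gives

$$\mathbb E\,xV_s=x(\rho-\Gamma(s))\ge\frac{x^2\chi}{x+s}\ge xq\ge\frac45 .$$

Consider the conditional law of $\theta=\sqrt x\,\sigma$ at time $s$, and let $v(w)$ be its variance after tilting by $e^{w\theta}$. Then $v\le1$. The second derivative $v''$ is a fourth cumulant, so $v''\ge-2v^2\ge-2$. Thus $1\ge v(0)+v'(0)w-w^2$ for all $w$, which forces $v'(0)^2\le4(1-v(0))$. In other words, $x^3T_s^2\le4(1-xV_s)$. By (6) and Jensen's inequality,

$$x^3\Gamma''(s)\le\tfrac45-2\big(\tfrac45\big)^3<0 .$$

To evaluate the conditions of Fact 1, put $b=h/\sqrt x$ and

$$\psi_x(w)=\log\mathbb E\,e^{U(0)-U((w+z)/\sqrt x)}.$$

The mean of $\theta$ under $\mu_y$ is $g+r(g)$, where $r(g)=b+\psi_x'(b+g)$. Its variance is $1+r'(g)$. Integration by parts gives

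$$xq=1+2\mathbb Er'+\mathbb Er^2,\qquad x^2\Gamma'(0)=1+2\mathbb Er'+\mathbb E(r')^2.$$

Therefore $1-\beta^2\Gamma'(0)$ has the sign of

$$S=x\,\mathbb E\big(r^2-(r')^2\big)=\mathbb E\big(h+\sqrt x\,\psi_x'(b+g)\big)^2-\mathbb E\big(\sqrt x\,\psi_x''(b+g)\big)^2.$$

*Fact 2. Let $x\to\infty$. If $b\to b_0<\infty$, then $xq\to1+b_0^2$. If $b\to0$, then $S=h^2-c_*\lambda^2+o(1+h)$.*

Here constants depend only on $U$. Since $U$ is even, convex and finite near $0$, we have $0\le1-e^{U(0)-U(\sigma)}\le C|\sigma|$ on $\mathbb R$. Write $\psi_x=\log(1-k_x/\sqrt x)$, where

$$k_x(w)=\sqrt x\,\mathbb E\big[1-e^{U(0)-U((w+z)/\sqrt x)}\big].$$

Differentiating the Gaussian kernel shows that $k_x$, $k_x'$ and $k_x''$ are bounded by $C(1+|w|)$. They converge locally uniformly to $\lambda\mathbb E|w+z|$ and its derivatives. Hence, locally uniformly,

$$\sqrt x\,\psi_x'\to-\lambda(2\Phi-1),\qquad\sqrt x\,\psi_x''\to-2\lambda\Phi',$$

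where $\Phi$ is the standard normal distribution function.

For large $x$, both $\sqrt x\,\psi_x'$ and $\sqrt x\,\psi_x''$ are bounded in absolute value by $C(1+w^2)$. For $|w|\le c\sqrt x$ with $c$ small, this follows from $k_x/\sqrt x\le1/2$. For $|w|>c\sqrt x$, it follows from $-1\le\psi_x''\le0$ and $\psi_x'(0)=0$. Fact 2 now follows by dominated convergence, because

$$\mathbb E(2\Phi(g)-1)=0,\qquad\mathbb E(2\Phi(g)-1)^2=\frac13,\qquad\mathbb E(2\Phi'(g))^2=\frac2{\pi\sqrt3}.$$

We can now prove the three assertions.

1) Suppose that $\Delta>0$ along a sequence of parameters and solutions of (2) with $h\to\infty$. By Proposition 6, $q<\chi\le1/x$.

If $x$ were bounded along a subsequence, $\mu_y$ would concentrate at the right endpoint of the support of $p$. Then $\chi$ would tend to $0$ and $q$ to a positive number, which is impossible. So $x\to\infty$.

The function $w+\psi_x'(w)$ is odd and increasing, so for fixed $x$ the mean overlap is nondecreasing in $b\ge0$. Since $xq<1$, Fact 2 forces $b\to0$. Then $xq\to1$ and $S\to\infty$. By Fact 1, $\Delta=0$ eventually, a contradiction.

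2) Fix $h$ and let $\beta\to\infty$. Since $q^{\rm lin}$ is continuous and positive, all solutions of $x=\beta^2q^{\rm lin}(x)$ tend to infinity. So $xq\to1$ and $S\to h^2-c_*\lambda^2$. If this limit is positive, Fact 1 gives $\Delta=0$. If it is negative, $\beta^2\Gamma'(0)>1$ at every solution.

3) The spins are bounded by $1$, so $\Gamma'\le1$. Hence $\Delta=0$ for $\beta\le1$.

Now let $\beta\int\sigma^2dp>1$, and consider first $h=0$. At the solution $q=0$ we have $\beta^2\mathbb EV^2>1$ by assumption. At a solution $q>0$, the function $g\mapsto m(\sqrt x\,g)$ is odd, bounded and nonconstant. The Gaussian Poincaré inequality is then strict, so $q<x\,\mathbb EV^2$, and again $\beta^2\mathbb EV^2>1$.

All solutions of (2) lie in $[0,1]$. By continuity and compactness, $\beta^2\Gamma'(0)=\beta^2\mathbb EV^2>1$ at every solution when $h$ is small. ∎

## 6. A framework for Gaussian conditioning and planting

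The first statement builds a standard Gaussian vector out of a small part of $W$. It does not involve a spin measure.

**Proposition 9.** *Let $n^{-1/4}\le\epsilon\le1/4$ and $k=\lceil\sqrt n\,\rceil$. Let $f:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz, with*

$$\mathbb E|f(z)|^2=nq,\qquad\mathbb E\|Df(z)\|_F^2\le(1+\epsilon)nq.$$

*From a GOE matrix $W$ and independent randomness, one can construct a $\sigma$-field $\mathcal F$, a standard Gaussian vector $g$ and an orthogonal projection $\Pi$ of corank $k$ with the following properties.*

1. *The variables $g$, $\Pi$ and $W-\Pi W\Pi$ are $\mathcal F$-measurable. Given $\mathcal F$, the matrix $\Pi W\Pi$ has the law of $\Pi W'\Pi$, where $W'$ is a fresh GOE matrix.*
2. *For a universal constant $C$,*
$$\mathbb EH(f(g))\ge\sqrt q\;\mathbb E\,g\cdot f(g)-C\big(\epsilon nq+L\sqrt{knq}+kL^2\big).$$

*Proof.* If $q=0$ then $f=0$, and we can take $g$ independent of $W$ and $\Pi$ deterministic. Assume $q>0$. For $u\in[0,1]$ put

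$$f_u(w)=\mathbb Ef(w+\sqrt{1-u}\,z),\qquad\gamma(u)=\frac1{nq}\mathbb E|f_u(\sqrt u\,z)|^2.$$

The function $\gamma$ is nondecreasing with $\gamma(1)=1$. By the Gaussian Poincaré inequality, $1-\gamma(u)\le(1+\epsilon)(1-u)$. Define

$$u_0=2\epsilon,\qquad u_j=2\epsilon+(1-2\epsilon)\gamma(u_{j-1}).$$

This sequence is nondecreasing, and $0\le1-u_j\le(1-\epsilon)(1-u_{j-1})$. Hence $1-u_{k-1}\le C/n$.

*The construction.* Let $S_0\sim N(0,u_0I)$ be independent of $W$. Let $\mathcal F_0$ be generated by $S_0$, and put $\Pi_0=I$. Once $S_j$ is defined, put $M_j=f_{u_j}(S_j)$. Put also $M_{-1}=0$. For $j=1,\dots,k$, set

$$v_j=M_{j-1}-M_{j-2},\qquad w_j=\Pi_{j-1}v_j,\qquad e_j=w_j/|w_j|,\qquad\Pi_j=\Pi_{j-1}-e_je_j^{\mathsf T}.$$

If $w_j=0$, let $e_j$ be a measurably chosen unit vector in the range of $\Pi_{j-1}$. These four variables are $\mathcal F_{j-1}$-measurable. With $z_j$ a fresh standard Gaussian vector, set

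$$g_j=\sqrt n\,\Pi_jWe_j+(I-\Pi_j)z_j,\qquad S_j=S_{j-1}+\sqrt{u_j-u_{j-1}}\;g_j.$$

Let $\mathcal F_j$ be generated by $\mathcal F_{j-1}$, $g_j$ and $e_j\cdot We_j$.

Suppose that, given $\mathcal F_{j-1}$, the matrix $W-\Pi_{j-1}W\Pi_{j-1}$ is known and $\Pi_{j-1}W\Pi_{j-1}$ has the law of $\Pi_{j-1}W'\Pi_{j-1}$. By rotation invariance, the three variables

$$e_j\cdot We_j,\qquad\Pi_jWe_j\sim N(0,\Pi_j/n),\qquad\Pi_jW\Pi_j$$

are conditionally independent and centered. So $g_j$ is standard Gaussian and independent of $\mathcal F_{j-1}$, and the supposition holds at step $j$.

Finally, put $\Pi=\Pi_k$ and $g=S_k+\sqrt{1-u_k}\,z_{k+1}$, and let $\mathcal F$ be generated by $\mathcal F_k$ and $z_{k+1}$. This proves 1). It also shows that $M_j=\mathbb E[f(g)\mid\mathcal F_j]$ for $0\le j\le k$.

*Fact 1. The vector $N=\sum_{j\le k}w_j$ satisfies $\mathbb E|f(g)-N|^2\le CkL^2$.*

We have $v_1=w_1$. For $j\ge2$, $v_j-w_j=(I-\Pi_{j-1})v_j$. The projection $I-\Pi_{j-1}$ has rank at most $k$ and is $\mathcal F_{j-2}$-measurable. Given $\mathcal F_{j-2}$, the vector $v_j$ is centered, with variance at most $L^2(u_{j-1}-u_{j-2})$ in every direction. So the $v_j-w_j$ are martingale differences, and

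$$\mathbb E\Big|\sum_j(v_j-w_j)\Big|^2=\sum_j\mathbb E|v_j-w_j|^2\le kL^2. \tag{10}$$

Moreover, $\sum_jv_j=M_{k-1}$ and $\mathbb E|f(g)-M_{k-1}|^2\le nL^2(1-u_{k-1})\le CL^2$. This proves Fact 1.

*Fact 2. We have $\mathbb EH(N)=\mathbb E\,N\cdot J$, where $J=n^{-1/2}\sum_{i\le k}|w_i|\,g_i$.*

For $i<j$, the vector $w_j$ lies in the range of $\Pi_i$, so $w_j\cdot We_i=w_j\cdot g_i/\sqrt n$. Therefore

$$H(N)=\frac1{\sqrt n}\sum_{i<j}|w_i|\,w_j\cdot g_i+\frac12\sum_j|w_j|^2\,e_j\cdot We_j.$$

The last sum has mean zero. For $j\le i$, the term $|w_i|\,w_j\cdot g_i$ also has mean zero, because $w_i$ and $w_j$ are $\mathcal F_{i-1}$-measurable. Adding these terms proves Fact 2.

*Fact 3. The vector $J'=\sqrt{q/(1-2\epsilon)}\,(S_k-S_0)$ satisfies $\mathbb E|J-J'|^2\le CkL^2$.*

The times $u_j$ were chosen so that

$$c_j^2:=\mathbb E|v_j|^2=\frac{nq}{1-2\epsilon}(u_j-u_{j-1}).$$

Hence $J'=n^{-1/2}\sum_jc_jg_j$, and $\mathbb E|J-J'|^2=\sum_j\mathbb E(|w_j|-c_j)^2$. Now $|v_j|$ is a $2L$-Lipschitz function of the standard Gaussian vector $(S_0/\sqrt{u_0},g_1,\dots,g_k)$. So

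$$\mathbb E(|v_j|-c_j)^2\le2\,\mathrm{Var}|v_j|\le8L^2 .$$

With (10), this proves Fact 3.

Both $\mathbb E|N|^2$ and $\mathbb E|J'|^2$ are at most $nq$. The three facts therefore give

$$\mathbb EH(N)\ge\mathbb E\,f(g)\cdot J'-CL\sqrt{knq}=\frac{u_k-u_0}{\sqrt{1-2\epsilon}}\sqrt q\;\mathbb E\,g\cdot f(g)-CL\sqrt{knq}.$$

The fraction is within $C\epsilon$ of $1$, and $|\mathbb E\,g\cdot f(g)|\le n\sqrt q$.

It remains to replace $N$ by $f(g)$. Gaussian concentration and $|N|^2\le\sum_j|v_j|^2$ show that $|N|$ and $|f(g)|$ have $L^4$ norms at most $C\sqrt{nq+kL^2}$. We also have $\mathbb E\|W\|^4\le C$ and

$$|H(f(g))-H(N)|\le\tfrac12\|W\|\,|f(g)-N|\,\big(|f(g)|+|N|\big).$$

By Hölder's inequality and Fact 1, the expectation of the right side is at most $C(L\sqrt{knq}+kL^2)$. ∎

The second statement bounds the effect of planting $\xi$ in a GOE matrix.

**Proposition 10.** *Assume (5). Let $W'$ be a GOE matrix independent of $(y,\xi)$, and let $Q_y$ be the law of $W'+\frac\beta n\xi\xi^{\mathsf T}$ given $y$. Then*

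$$\mathbb E\,\mathrm{KL}(Q_y\,\|\,\mathrm{GOE})\le n\Delta+Cn^{3/5}.$$

*Proof.* Let $\nu_y$ be the law of $\xi$ given $y$. It is centered and $a$-log-concave. So the ball $A$ of radius $2\sqrt{n/a}$ satisfies $\nu_y(A^c)\le e^{-n/2}$ and $\int_{A^c}|\xi|^4d\nu_y\le C$.

Shifting the GOE law by $\frac\beta n\eta\eta^{\mathsf T}$ multiplies its density at $W'$ by $e^{E(\eta)}$, where

$$E(\eta)=\frac\beta2\,\eta\cdot W'\eta-\frac{\beta^2}{4n}|\eta|^4 .$$

This shift has relative entropy $\frac{\beta^2}{4n}|\eta|^4$. Splitting $\nu_y$ between $A$ and $A^c$ and using convexity of relative entropy, we get

$$\mathbb E\,\mathrm{KL}(Q_y\,\|\,\mathrm{GOE})\le C+\mathbb E\Big[\mathbf 1_A(\xi)\log\int_Ae^{E(\eta)+\frac{\beta^2}{2n}(\eta\cdot\xi)^2}d\nu_y(\eta)\Big]. \tag{11}$$

We linearize the square with the identity

$$\frac{\beta^2u^2}{2n}=ru-\frac{nr^2}{2\beta^2}+\frac n{2\beta^2}\Big(r-\frac{\beta^2u}n\Big)^2.$$

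Let $\mathcal R$ be an $n^{-1/5}$-net of $[-4\beta^2/a,4\beta^2/a]$ with $|\mathcal R|\le Cn^{1/5}$. For $\xi\in A$, the logarithm in (11) is at most

$$\max_{r\in\mathcal R}\Big(X_r-\frac{nr^2}{2\beta^2}\Big)+Cn^{3/5},\qquad X_r=\log\int_Ae^{E(\eta)+r\,\eta\cdot\xi}\,d\nu_y(\eta). \tag{12}$$

As a function of $W'$, $X_r$ is $Cn$-Lipschitz for the Frobenius norm. So its variance given $(y,\xi)$ is at most $Cn$.

To bound its mean, put

$$\ell_s(y,w)=\log\int e^{w\cdot\eta-\frac s2|\eta|^2}d\nu_y(\eta),\qquad\Psi_r=\mathbb E_z\,\ell_{|r|}\big(y,\ r\xi+\sqrt{|r|}\,z\big).$$

Inequality (1), for the measure $e^{r\eta\cdot\xi}\nu_y(d\eta)$ and the overlap parameter $|r|/\beta^2$, gives

$$\mathbb E[X_r\mid y,\xi]\le\Psi_r+\frac{nr^2}{4\beta^2}. \tag{13}$$

*Fact 1. We have $\mathbb E\Psi_r\le n\Delta+\frac{nr^2}{4\beta^2}$.*

The case $r=0$ is trivial. Let $s=|r|>0$ and $w=s\xi+\sqrt s\,z$. Given $y$, the law of $w$ has density $e^{\ell_s(y,\cdot)}$ with respect to $N(0,sI)$. By (7) and (3),

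$$\mathbb E\Psi_s=\frac n2\int_0^s(\Gamma-q)\le n\Delta+\frac{ns^2}{4\beta^2}.$$

For the negative sign, Jensen's inequality and the symmetry of $N(0,sI)$ give

$$\mathbb E\Psi_{-s}-\mathbb E\Psi_s=\mathbb E\big[\ell_s(y,-w)-\ell_s(y,w)\big]\le\log\mathbb E\,e^{\ell_s(y,-w)-\ell_s(y,w)}=0.$$

*Fact 2. For $r\in\mathcal R$ we have $\mathrm{Var}\,\Psi_r\le Cn$.*

Let $\bar\eta$ be the mean of the probability measure proportional to $e^{w\cdot\eta-s|\eta|^2/2}\nu_y$. Writing $\eta=\sigma-m(y)$ and differentiating, we find

$$\nabla_w\ell_s=\bar\eta,\qquad\nabla_y\ell_s=(I+sV)\bar\eta-Vw.$$

At $w=0$ the reweighting lowers the mean of $|\eta|^2$, so $|\bar\eta|\le\sqrt{n/a}$. Also, $\bar\eta$ is $a^{-1}$-Lipschitz in $w$. The gradient of $\Psi_r$ in $(y,\xi)$ thus has norm at most $C(\sqrt n+|\xi|)$. Fact 2 follows from Proposition 6.

By (13) and Fact 1, the bound in (12) is at most

$$n\Delta+Cn^{3/5}+\max_{r\in\mathcal R}\big|X_r-\mathbb E[X_r\mid y,\xi]\big|+\max_{r\in\mathcal R}\big|\Psi_r-\mathbb E\Psi_r\big|.$$

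This quantity is nonnegative, so the indicator in (11) can be dropped. By the two variance bounds, each maximum has expectation at most $C\sqrt{n|\mathcal R|}\le Cn^{3/5}$. ∎
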